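# The Price of Acceleration: Speed versus Stability of First-Order Schemes for Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth convex problem, gradient descent with a standard step size never increases the distance between two initialisations. Fast schemes gain their speed by extrapolation and lose this property. We show that neither adaptive restarting nor any other use of function values and gradients can restore it while keeping the speed. We consider all deterministic or randomised methods that make at most $N$ evaluations and whose guarantees hold in every dimension. Suppose that the mean output is a $\Lambda$-Lipschitz function of the initialisation, $\Lambda\ge1$, for all convex objectives with $L$-Lipschitz gradient. Then the best possible worst case objective error is of order $LR^2/(N\min\{N,1+\ln\Lambda\})$, where $R$ is the initial distance to a minimiser. In particular, every method with Nesterov's rate is exponentially unstable in the worst case. We also find the corresponding tradeoffs, up to constant factors, for strongly convex minimisation and for the integration of convex gradient flows at fixed accuracy.

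## 1 Introduction

Many image processing tasks require us to minimise a convex energy or to follow its gradient flow. This flow is well-posed in a strong sense: two evolutions never drift apart. Gradient descent inherits this property, but it is slow.

Fast Semi-Iterative (FSI) schemes [13] and Nesterov's method [17] use extrapolation to achieve in $N$ steps what would otherwise take about $N^2$ steps. For FSI this is guaranteed on linear problems. To make FSI more reliable on nonlinear ones, Tómasson, Ochs and Weickert [23] equip it with an adaptive restart. Their AFSI scheme decreases the energy monotonically, and they propose extending it to parabolic problems.

This raises a basic question. *Can adaptivity make a fast scheme as stable as the gradient descent that it replaces?* Analysing individual schemes cannot give a negative answer, since another safeguard might always do better.

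In this paper, we answer the question for all first-order methods with a fixed evaluation budget and dimension-independent guarantees. Stability is measured by the worst case Lipschitz constant $\Lambda$ of the map from the initialisation to the output. Our contributions are as follows:

(i) For smooth convex minimisation, the largest possible improvement over the error of gradient descent is a factor of order $\min\{N,1+\ln\Lambda\}$. Thus a polynomial loss of stability buys only a logarithmic gain, and Nesterov's rate forces $\Lambda$ to grow exponentially in $N$.

(ii) The same factor governs the time that a scheme can cover when it integrates convex gradient flows at fixed accuracy. We also determine the tradeoff for strongly convex minimisation.

(iii) A one-parameter family between gradient descent and Nesterov's method, restarted where appropriate, attains all these bounds up to constant factors.

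The lower bounds rest on one observation. Two copies of a quadratic function can be glued at a small angle into a single smooth convex function, such that the difference between two runs evolves as if the Hessian had complex eigenvalues.

**Paper Organisation.** Section 2 recalls FSI and defines our model, and Section 3 reviews earlier results. Section 4 presents the scheme behind the upper bounds. In Section 5 we state the tradeoff and derive it from a reduction to polynomials. Section 6 constructs the worst case functions that prove this reduction. We conclude in Section 7.

## 2 Fast Schemes and Their Stability

We say that $F:\mathbb R^d\to\mathbb R$ has *curvature in* $[a,b]$ if $F-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-F$ are convex. Equivalently, $\nabla F$ is Lipschitz and $aI\preceq\nabla^2F\preceq bI$ almost everywhere. For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ consist of the functions, in any dimension, that have curvature in $[\mu,L]$ and attain their minimum $F^*$ at some point $x^*$. For $\mu>0$ we write $\kappa=L/\mu$. The gradient flow is
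$$u'(t)=-\nabla F(u(t)),\qquad u(0)=x^0 .$$

The explicit step $x\mapsto x-\omega\nabla F(x)$ is nonexpansive for $0\le\omega\le2/L$. Hence $N$ such steps cover a time of at most $2N/L$. An FSI cycle of length $N$ reads
$$x^{k+1}=x^k-\alpha_k\omega\nabla F(x^k)+(\alpha_k-1)(x^k-x^{k-1}),\qquad \alpha_k=\frac{4k+2}{2k+3},\tag{1}$$
with $x^{-1}=x^0$. On linear problems it covers the much larger time $\omega N(N+1)/3$. AFSI ends a cycle when $\langle\nabla F(x^k),x^k-x^{k-1}\rangle>0$.

To include every safeguard of this kind, we use the black box model [16]. A *method with $N\ge1$ evaluations* is defined in every dimension. It receives $x^0$, the class parameters, and possibly a random seed. It successively chooses at most $N$ points, learns $F$ and $\nabla F$ there, and returns a point $y$. Its rules are arbitrary measurable maps.

We speak of a *span method* if every query and the output lie in $x^0$ plus the span of the gradients seen so far. Examples are FSI, AFSI, restarted Nesterov methods, and nonlinear conjugate gradients.

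**Definition 1.** Let $\Phi_F(x^0)=\mathbb E\,y$ be the mean output. A method is *$\Lambda$-stable* on $\mathcal F_{\mu,L}$ if this mean exists and
$$\|\Phi_F(x)-\Phi_F(x')\|\le\Lambda\|x-x'\|\qquad\text{for all }F\in\mathcal F_{\mu,L}\text{ and all }x,x'.$$

For randomised methods this is a weak requirement. It follows from $\mathbb E\|y-y'\|\le\Lambda\|x-x'\|$ under any coupling of the two runs.

We consider three accuracy requirements, each for all $F\in\mathcal F_{\mu,L}$ and all $x^0$:
$$\mathbb E\,F(y)-F^*\le\varepsilon L\,\|x^0-x^*\|^2,\tag{A}$$
$$\mathbb E\,\|y-x^*\|^2\le\varepsilon^2\,\|x^0-x^*\|^2,\tag{B}$$
$$\mathbb E\,\|y-u(T)\|^2\le\varepsilon^2\,T^2\|\nabla F(x^0)\|^2.\tag{C}$$
They describe convex minimisation, strongly convex minimisation, and time integration. In (C), the quantity $T\|\nabla F(x^0)\|$ is the a priori bound on the distance that the flow travels.

## 3 Related Work

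FSI [13] grew out of Fast Explicit Diffusion [12]. The restart of AFSI [23] follows ideas of O'Donoghue and Candès [20]. Recent work shows limitations of particular mechanisms, such as gradient restart [4] and predetermined heavy ball schedules [15].

In numerical analysis, the closest results are due to Dahlquist and Jeltsch [8] and to Sanz-Serna and Zygalakis [22]. They give a sufficient algebraic condition for a Runge–Kutta scheme to be nonexpansive. They show that explicit schemes with $N$ stages can satisfy it only for time steps up to $2N/L$. A related linear result is the largest stability disc of Jeltsch and Nevanlinna [14]. The paper [22] also uses convex interpolation of two runs to prove that the explicit midpoint rule is expansive for arbitrarily small steps. Our gluing builds on this idea, but it treats all methods at once.

In optimisation, the closest result is that of Attia and Koren [2]. They prove that Nesterov's method is exponentially unstable on smooth convex functions, in contrast to its behaviour on quadratics [7]. This does not decide whether another accelerated method behaves better.

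Regularised methods achieve stability at a prescribed perturbation size, with a logarithmic overhead that depends on this size [3, 26]. They do not bound the Lipschitz constant at a fixed budget. The tradeoffs known for general classes of methods are polynomial, and they concern changes of training data [7] or inexact oracles [9]. To our knowledge, no exponential lower bound was known for arbitrary methods with exact gradients.

We borrow several tools. Our upper bound uses Nesterov's three-sequence scheme [18] with slowly growing weights, a device that also underlies intermediate gradient methods [10]. Hiding a locally flat function by a random rotation is standard [6, 25]. Our flattening near a family of subspaces resembles a construction of Graf [11] in scattering theory. Lemma 1 is in the spirit of the Markov inequalities of Borwein and Erdélyi [5].

## 4 Throttled Acceleration

Algorithm 1 keeps the full gradient step and throttles only the growth of the weights $b_k$. For $\theta=0$ it is gradient descent, and for $\theta=\frac12$ it is Nesterov's method.

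> **Algorithm 1** Throttled acceleration
>
> $\theta\in[0,\frac12]$, $\;y^0:=z^0:=x^0$, $\;S_{-1}:=0$
> **for** $k=0,\dots,N-1$ **do**
> $\quad b_k\leftarrow1+\theta k,\quad S_k\leftarrow S_{k-1}+b_k$
> $\quad x^k\leftarrow(S_{k-1}y^k+b_kz^k)/S_k$
> $\quad y^{k+1}\leftarrow x^k-\frac1L\nabla F(x^k)$
> $\quad z^{k+1}\leftarrow z^k+b_k(y^{k+1}-x^k)$
> **end for**
> **return** $y^N$

The parameter $\theta$ enters the speed linearly and the instability exponentially.

**Proposition 1.** *On $\mathcal F_{0,L}$, Algorithm 1 is $(1+4\theta)^{N-1}$-stable and satisfies*
$$F(y^N)-F^*\le\frac{L\|x^0-x^*\|^2}{N\,(2+\theta(N-1))}.\tag{2}$$

*Proof.* Since $\theta\le\frac12$, we have $S_k=(k+1)(1+\theta k/2)\ge b_k^2$. Let $g=\nabla F(x^k)$ and
$$\Psi_k=S_{k-1}(F(y^k)-F^*)+\tfrac L2\|z^k-x^*\|^2 .$$
Convexity and $F(y^{k+1})\le F(x^k)-\|g\|^2/(2L)$ give
$$\Psi_{k+1}-\Psi_k\le\langle g,\,S_kx^k-S_{k-1}y^k-b_kz^k\rangle+\frac{b_k^2-S_k}{2L}\|g\|^2\le0 .$$
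This proves (2).

For stability, put $v^k=z^k-b_kx^k$, so that $v^0=0$. With $t=b_{k+1}/S_{k+1}\le2/(k+2)$ and $s=b_{k+1}t\le1$, the iteration becomes
$$x^{k+1}=(1+\theta kt)\,y^{k+1}+t\,v^k,\qquad v^{k+1}=(1-s)\,v^k-\theta(1+ks)\,y^{k+1}.\tag{3}$$
Let $\Delta$ denote the difference between two runs. We only use that, for some $M$,
$$\|\Delta x^0\|\le M,\qquad\|\Delta y^{k+1}\|\le\max\{\|\Delta x^k\|,M\}.\tag{4}$$
This holds with $M=\|\Delta x^0\|$, because the gradient step is nonexpansive.

Set $M_k=(1+4\theta)^kM$, and assume inductively that $\|\Delta x^k\|\le M_k$ and $\|\Delta v^k\|\le\theta kM_k$. Then $\|\Delta y^{k+1}\|\le M_k$, and (3) yields
$$\|\Delta x^{k+1}\|\le(1+2\theta kt)M_k\le M_{k+1},\qquad\|\Delta v^{k+1}\|\le\theta(k+1)M_k .$$
Hence $\|\Delta y^N\|\le M_{N-1}$. ∎

## 5 Theoretical Limits

Our main result says that no method improves on this exchange by more than a constant factor.

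**Theorem 1.** *Let $\Lambda\ge1$ and $m=\min\{N,1+\ln\Lambda\}$. Consider methods with $N$ evaluations that are $\Lambda$-stable on $\mathcal F_{\mu,L}$.*

*(a) Let $\mu=0$. Requirement (A) implies*
$$\varepsilon\ge\frac1{560\,Nm}.$$
*Algorithm 1 with a suitable $\theta$ is $\Lambda$-stable and satisfies (A) with $\varepsilon=4/(Nm)$.*

*(b) Let $\mu>0$, $\kappa\ge2$, $0<\varepsilon\le\frac12$ and $\ell=\ln(1/\varepsilon)$. Up to absolute constant factors, the least $N$ for which (B) can be achieved is*
$$\sqrt\kappa\,\ell+\frac{\kappa\,\ell^2}{\ell+\ln\Lambda}.$$

*(c) Let $\mu=0$, $LT\ge1$ and $0<\varepsilon\le\frac14$. Requirement (C) implies $LT\le560\,Nm$. Up to factors that depend only on $\varepsilon$, the least $N$ for which (C) can be achieved is*
$$\sqrt{LT}+\frac{LT}{1+\ln\Lambda}.$$

*For span methods, the lower bounds hold even if accuracy is required only on quadratic functions.*

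By (a), a rate $O(N^{-1-\alpha})$ with $0<\alpha\le1$ forces $\ln\Lambda$ to grow at least like $N^\alpha$. This includes acceleration without momentum, such as the silver step sizes [1]. By (c), a scheme that covers a time of order $N^2/L$ must be exponentially unstable on some convex gradient flow.

The lower bounds come from a reduction to polynomials. Let $D\subset\mathbb C$ be the closed disc with diameter $[\mu,L]$. For $F(x)=\frac\lambda2x^2$, $x^0=1$ and output $t$, the requirements (A), (B), (C) read $e(\lambda,t)\le0$, where $e(\lambda,t)$ is, respectively,
$$\tfrac\lambda2t^2-\varepsilon L,\qquad t^2-\varepsilon^2,\qquad\big(t-\exp(-T\lambda)\big)^2-\varepsilon^2T^2\lambda^2 .$$

**Theorem 2.** *Let $\Lambda\ge0$. Suppose that a method with $N$ evaluations is $\Lambda$-stable on $\mathcal F_{\mu,L}$ and satisfies one of (A), (B), (C). Then there is a real polynomial $p$ of degree at most $N$ with*
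$$p(0)=1,\qquad e(\lambda,p(\lambda))\le0\ \text{ on }[\mu,L],\qquad|p|\le\Lambda\ \text{ on }D .$$
*For span methods, accuracy on quadratic functions suffices.*

Quadratic test functions can only probe the real interval. The point of Theorem 2 is the bound on the whole disc. We prove it in Section 6. It has two immediate consequences with explicit constants.

**Corollary 1.** *Consider a method with $N$ evaluations that is $\Lambda$-stable on $\mathcal F_{\mu,L}$.*

*(a) If $\mu>0$, and the method is deterministic and returns $x^*$ when started at $x^*$, then $\Lambda\ge\big(\frac{\kappa-1}{\kappa+1}\big)^N$. Gradient descent with $\omega=2/(L+\mu)$ attains this value.*

*(b) If $\mu=0$ and (C) holds with $\varepsilon<1$, then $(1-\varepsilon)\,T\le2N\Lambda/L$.*

*Proof.* We map $D$ to the unit disc by
$$w=\frac{L+\mu-2\lambda}{L-\mu}.\tag{5}$$
By the maximum principle, every polynomial $P$ of degree at most $N$ satisfies
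$$|P(w)|\le\max\{1,|w|\}^N\max_{|w'|\le1}|P(w')|.\tag{6}$$
In (a), requirement (B) holds with $\varepsilon=\Lambda$. Apply (6) to $p$ at $\lambda=0$, that is, at $w=\frac{\kappa+1}{\kappa-1}$. The contraction factor of gradient descent is classical.

In (b), letting $\lambda\to0$ in $e(\lambda,p(\lambda))\le0$ gives $|p'(0)+T|\le\varepsilon T$. Bernstein's inequality for the disc gives
$$|p'|\le2N\Lambda/L\quad\text{on }D.\tag{7}$$
Combining the two proves the claim. ∎

Thus gradient descent is exactly the best contraction among all deterministic methods. For $\Lambda=1$, part (b) extends the barrier $2N/L$ of [8, 22] to arbitrary methods, up to the factor $1/(1-\varepsilon)$.

To obtain the logarithmic dependence on $\Lambda$, we must use the interval and the disc together.

**Lemma 1.** *Let $P$ have degree at most $N$, with $|P|\le1$ on $[-1,1]$ and $|P|\le M$ on the unit disc. Let $m\in(0,N]$ satisfy $m\ge\min\{N,\ln M\}$. Then*
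$$\ln|P(w)|\le\max\Big\{\tfrac8\pi\sqrt{Nm|w-1|},\;2N|w-1|\Big\}\qquad(w\in\mathbb C).\tag{8}$$
*If moreover $m\ge1$, then*
$$|P(w)-P(1)|\le14\,Nm\,(1-w)\qquad(-1\le w\le1).\tag{9}$$

*Proof.* By the Bernstein–Walsh inequality, the bound on $[-1,1]$ implies $|P|\le(1+\sqrt2)^N\le\exp(N)$ on the unit disc. Hence $\ln|P|\le m$ there, and (6) gives $\ln|P(w)|\le m+N|w-1|$. This proves (8) for $|w-1|\ge r:=m/N$.

In the disc $|w-1|<r$ we have $\ln|P|\le2m$. On the slit $[1-r,1]$ we have $\ln|P|\le0$. The map $\zeta=\sqrt{(w-1)/r}$ takes the slit disc to the right half of the unit disc. There the function
$$\frac4\pi\operatorname{Re}\arctan\zeta=\frac2\pi\arctan\frac{2\operatorname{Re}\zeta}{1-|\zeta|^2}\le\frac4\pi|\zeta|$$
is harmonic, with boundary values $1$ on the semicircle and $0$ on the diameter. Since $\ln|P|$ is subharmonic, the two-constants theorem gives $\ln|P(w)|\le\frac8\pi m|\zeta|$. This is (8).

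For $m\ge1$, it follows that $|P|\le\exp(8/\pi)<13$ on the disc $|w-1|\le1/(Nm)$. Inside this disc, (9) follows from the Schwarz lemma. Outside it, the left side of (9) is at most $2$. ∎

*Proof of Theorem 1, lower bounds.* We take $p$ from Theorem 2 and use the variable (5).

(a) We may assume $\varepsilon\le\frac18$. Let $\bar p=\max_{[0,L]}|p|\ge1$ be attained at $\lambda^*$. From $\lambda p(\lambda)^2\le2\varepsilon L$ we get $\lambda^*\le2\varepsilon L$ and $|p(8\varepsilon L)|\le\frac12\le\bar p/2$. Applying (9) to $p/\bar p$ at both points gives
$$\tfrac12\le14Nm\,(4\varepsilon+16\varepsilon).$$

(b) Apply (8) to $p/\varepsilon$, with $m'=\min\{N,\ell+\ln\Lambda\}$ in place of $m$. At $\lambda=0$ we have $w-1=2/(\kappa-1)\le4/\kappa$. Hence
$$N\ge\kappa\ell/8\qquad\text{or}\qquad Nm'\ge\kappa\ell^2/36 .$$
In either case, $N\ge\sqrt\kappa\,\ell/8$ and $N\ge\kappa\ell^2/(36(\ell+\ln\Lambda))$.

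(c) We may assume $LT\ge4N$. On $[0,L]$, the polynomial $q(\lambda)=(1-p(\lambda))/(T\lambda)$ differs from $(1-\exp(-T\lambda))/(T\lambda)$ by at most $\frac14$. So $|q|\le\frac54$ there, $q(0)\ge\frac34$, and $q(4/T)\le\frac12$. By (7), $|q|\le\Lambda$ on $D$. Applying (9) to $\frac45q$ gives $\frac15\le14Nm\cdot8/(LT)$. This is $LT\le560Nm$, which implies the stated lower bound on $N$. ∎

*Proof of Theorem 1, upper bounds.*

(a) Use Proposition 1 with $\theta=\min\{\frac12,\frac{\ln\Lambda}{4(N-1)}\}$, or with $\theta=0$ if $N=1$. Then $(1+4\theta)^{N-1}\le\Lambda$ and $2+\theta(N-1)\ge m/4$.

(b) Run $n=\lceil\log_2(1/\varepsilon)\rceil$ cycles of the scheme from (a), each with stability $\Lambda^{1/n}$ and length
$$K=\Big\lceil\max\Big\{\sqrt{32\kappa},\ \frac{32\kappa\,n}{n+\ln\Lambda}\Big\}\Big\rceil .$$
A cycle started at $x$ has objective error at most $\frac\mu8\|x-x^*\|^2$, so it halves the distance to $x^*$. The total cost $nK$ has the required order. This construction works for all $\kappa\ge1$.

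(c) Put $n=\lceil1/\varepsilon\rceil$, $\tau=T/n$ and $g=\|\nabla F(x^0)\|$. The implicit Euler step $J(c)$ minimises $F+\frac1{2\tau}\|\cdot-c\|^2$. Both $J$ and $I-J$ are nonexpansive, and the exact steps starting from $x^0$ have length at most $\tau g$. We use the known estimate $\|J^n(x^0)-u(T)\|\le\tau g/\sqrt2$ for convex $F$ [19].

Approximate each $J(c)$ by the scheme from (b), started at $c$, with accuracy $1/(4n)$ and stability $\Lambda^{1/n}$. The condition number is $1+L\tau$, so the cost has the required order. The deviations $d_j$ from the exact implicit Euler iterates satisfy
$$d_j\le d_{j-1}+\frac{\tau g+d_{j-1}}{4n}.$$
Thus the total error is at most $(\exp(\frac14)-1+1/\sqrt2)\,\tau g\le\varepsilon Tg$.

The subproblem also depends on $c$. However, its gradient step is a fixed convex combination of $c$ and $x-\frac1L\nabla F(x)$. Hence (4) holds in each cycle whenever $M\ge\max\{\|\Delta x^0\|,\|\Delta c\|\}$. Each approximate implicit step is therefore $\Lambda^{1/n}$-Lipschitz in $c$. ∎

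## 6 Worst Case Functions

It remains to prove Theorem 2. We first build a function that is hard for all span methods. Then we modify it so that other methods gain no advantage.

### 6.1 Gluing Two Quadratics

Fix distinct nodes $\lambda_1,\dots,\lambda_n\in(\mu,L)$, where $n\ge N+1$, with weights $a_i>0$. Fix also nodes $\nu_1,\dots,\nu_J$ in the interior of $D$, with weights $\beta_j>0$ that sum to one. Choose $\mu<\mu'<L'<L$ such that all nodes lie in the open disc with diameter $[\mu',L']$. Set
$$A=\operatorname{diag}(\lambda_i),\quad r_0=(\sqrt{a_i})_i,\quad Q(r)=\tfrac12\langle r,Ar\rangle,\qquad B=\operatorname{diag}(\nu_j),\quad c_0=(\sqrt{\beta_j})_j .$$

We regard $\mathbb C^J$ as a real Euclidean space. Every $r\in\mathbb R^n$ equals $p(A)r_0$ for a unique real polynomial of degree below $n$. Hence $C\,p(A)r_0:=p(B)c_0$ defines a real linear map $C:\mathbb R^n\to\mathbb C^J$. It satisfies
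$$CAr=BCr\qquad\text{for }r\in\mathcal K:=\{p(A)r_0:\deg p\le N-1\}.\tag{10}$$

For small $\delta>0$, let $Z=I-\delta^2C^\top C$. We define linear isometries $U_\pm:\mathbb R^n\to\mathbb R^{2n}$ by $U_+r=(r,0)$ and $U_-r=(Zr,(I-Z^2)^{1/2}r)$. Then
$$\langle U_+r,U_-r'\rangle=\langle r,r'\rangle-\delta^2\langle Cr,Cr'\rangle .\tag{11}$$
With $h=r-r'$, this gives
$$\|U_+r-U_-r'\|^2=\|h\|^2+2\delta^2\langle Cr,Cr-Ch\rangle\ \ge\ 2\delta^2\big(1-\tfrac12\delta^2\|C\|^2\big)\|Cr\|^2 .\tag{12}$$
In particular, the equality shows that $\|U_+r_0-U_-r_0\|^2=2\delta^2$.

Thus the two copies of $r_0$ are close. But if $p$ is large at the complex nodes, then $U_+p(A)r_0$ is much further away from the entire second copy. We now show that both copies fit into one convex function.

**Lemma 2.** *For all sufficiently small $\delta>0$ there is $H_0\in\mathcal F_{\mu',L'}$ on $\mathbb R^{2n}$ with*
$$H_0(U_\pm r)=Q(r),\qquad\nabla H_0(U_\pm r)=U_\pm Ar .$$
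*Here $r$ ranges over $\mathbb R^n$ for the sign $+$, and over $\mathcal K$ for the sign $-$.*

*Proof.* We use the extension theorem of Wells [24]. Values $f$ and gradients $g$, prescribed on a closed subset of a Euclidean space, extend to a function with $1$-Lipschitz gradient if all pairs of points satisfy
$$\big|f-f'-\tfrac12\langle g+g',x-x'\rangle\big|\le\tfrac14\big(\|x-x'\|^2-\|g-g'\|^2\big).\tag{13}$$

Let $\tilde A=(2A-(L'+\mu')I)/(L'-\mu')$, and define $\tilde B$ in the same way. Both have norm at most some $\vartheta<1$. At $x=U_\pm r$ we prescribe $f=\frac12\langle r,\tilde Ar\rangle$ and $g=U_\pm\tilde Ar$. Within one copy, the left side of (13) vanishes and the right side is nonnegative.

Now let $x=U_+r$ and $x'=U_-r'$ with $r'\in\mathcal K$. Put $h=r-r'$ and $c=Cr'$. By (10) we have $C\tilde Ar'=\tilde Bc$. By (11), the left side of (13) equals
$$\frac{\delta^2}2\big|\langle C\tilde Ar,Cr'\rangle-\langle C\tilde Ar',Cr\rangle\big|=\frac{\delta^2}2\big|\langle C\tilde Ah,c\rangle-\langle\tilde Bc,Ch\rangle\big|\le\delta^2\|C\|\|h\|\|c\| .$$
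Four times the right side equals
$$\|h\|^2-\|\tilde Ah\|^2+2\delta^2\big(\langle c+Ch,c\rangle-\langle\tilde Bc+C\tilde Ah,\tilde Bc\rangle\big),$$
which is at least
$$(1-\vartheta^2)\big(\|h\|^2+2\delta^2\|c\|^2\big)-4\delta^2\|C\|\|h\|\|c\| .$$
Since $\|h\|^2+2\delta^2\|c\|^2\ge2\sqrt2\,\delta\|h\|\|c\|$, condition (13) holds once $\delta\|C\|\le(1-\vartheta^2)/3$. It also shows that the prescribed data agree where the copies meet.

If $\tilde H$ is the extension, then $H_0=\frac{L'+\mu'}4\|\cdot\|^2+\frac{L'-\mu'}2\tilde H$ has the required properties. ∎

As an example, consider the FSI cycle (1), and let $p$ be its polynomial on quadratics. On $H_0$ it maps $U_\pm r_0$ to $U_\pm p(A)r_0$. With a single node $\nu$, the distance between the runs is multiplied by exactly $|p(\nu)|$. The leading coefficient of $p$ has modulus $(2\omega)^N/(2N+1)$. By Cauchy's estimate, a cycle therefore has $\Lambda\ge(\omega L)^N/(2N+1)$ on $\mathcal F_{0,L}$.

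### 6.2 Hiding the Construction

A general method may leave the span of its gradients and search for the other copy. The next lemma prevents this for both runs simultaneously.

Let $H\in\mathcal F_{\mu',L'}$ be defined on a Euclidean space $E$, and let $\xi_+,\xi_-\in E$. For a linear subspace $V\subset E$, let $P_V$ be the orthogonal projection and put
$$V'=V+\operatorname{span}\nabla H(V).$$
Note that $V\subset W$ implies $V'\subset W'$. Define $V_0^\pm=\operatorname{span}\{\xi_\pm\}$ and $V_{k+1}^\pm=(V_k^\pm)'$.

**Lemma 3.** *For every method with $N$ evaluations and every $\eta\in(0,1)$, there are a dimension $d$, a linear isometry $O:E\to\mathbb R^d$, and a function $F\in\mathcal F_{(\mu+\mu')/2,\,L}$ on $\mathbb R^d$ with the following properties.*

*(i) On the ball $\|x\|\le1/\eta$, the values and gradients of $F$ differ by at most $\eta$ from those of*
$$\hat H(x)=H(O^\top x)+\tfrac{\mu'}2\|x-OO^\top x\|^2 .$$

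*(ii) The outputs $y_\pm$ for the starting points $O\xi_\pm$ satisfy $\operatorname{dist}(O^\top y_\pm,V_N^\pm)\le\eta\|y_\pm\|$, each with probability at least $1-\eta$.*

*Proof. Step 1: Blending.* For every $\gamma>0$ there is a smooth cutoff $\chi:[0,\infty)\to[0,1]$ with
$$\chi=1\text{ on }[0,s_0],\qquad\chi=0\text{ on }[s_1,\infty),\qquad|s\chi'(s)|\le\gamma,\qquad|s^2\chi''(s)|\le\gamma .$$
It is obtained by composing a smooth step with a small multiple of $\ln(s/s_0)$. The ratio $s_1/s_0$ depends only on $\gamma$, and $s_0>0$ is arbitrary.

Let $G_1,G_2$ have curvature in $[a,b]$, and let $s(x)=\operatorname{dist}(x,V)$ for a subspace $V$. Assume that $|G_1-G_2|\le cs^2$ and $\|\nabla G_1-\nabla G_2\|\le cs$ wherever $s\ge s_0$. The gradient and Hessian of $\chi(s)$ have norms at most $\gamma/s$ and $\gamma/s^2$. By the product rule, the blend
$$\chi(s)\,G_1+(1-\chi(s))\,G_2\tag{14}$$
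has curvature in $[a-3c\gamma,\,b+3c\gamma]$. We blend finitely many times, so the total change of the curvature bounds can be made as small as we wish.

*Step 2: Flattening.* Start with $G=H-\frac{\mu'}2\|\cdot\|^2$, which has curvature in $[0,L'-\mu']$. Let $\mathcal V$ consist of the spaces $V_k^\pm$ with $k<N$ and all their intersections. The spaces $W'$ always refer to the original $H$. We treat the members of $\mathcal V$ in order of nondecreasing dimension and modify $G$, maintaining two properties:

1. $\nabla G(W)\subset W'$ for every $W\in\mathcal V$.
2. For some $\rho>0$ and every treated $W$, we have $G=G\circ P_{W'}$ on the tube $\operatorname{dist}(\cdot,W)<\rho$.

Both hold initially. To treat $V$, replace $G$ by the blend (14) of $G_1=G\circ P_{V'}$ and $G_2=G$. The curvature interval of $G$ contains $0$, so it is also valid for $G_1$. By property 1, the two functions have the same values and gradients on $V$. Thus Step 1 applies with a constant $c$ independent of $s_0$. If $s_1$ is small, values and gradients change uniformly little.

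Since $P_{V'}$ does not increase the distance to $V$, property 2 now holds for $V$ with radius $s_0$. We check that nothing is lost for the spaces $W\in\mathcal V$.

If $W\supset V$ and $x\in W$, the new gradient at $x$ is a combination of $\nabla G(x)\in W'$, $\nabla G_1(x)\in V'\subset W'$ and $x-P_Vx\in W$. So property 1 persists. No such $W$ was treated earlier.

If $W\not\supset V$, then $X=V\cap W$ has smaller dimension than $V$ and has been treated. For small $s_1$, every point $x$ within $s_1$ of both $V$ and $W$ lies in the $\rho$-tube of $X$. So does $P_{V'}x$. Since $X'\subset V'$, we obtain
$$G_1(x)=G(P_{X'}P_{V'}x)=G(P_{X'}x)=G(x).$$
Hence $G$ is unchanged on the $s_1$-tube of $W$. As $P_{W'}$ maps this tube into itself, both properties persist for $W$ after we shrink $\rho$.

*Step 3: Distant queries.* Take the final $G$, and let $\chi$ be a cutoff with $s_0=1/\eta$. For a linear isometry $O:E\to\mathbb R^d$, define
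$$F(x)=\tfrac{\mu'}2\|x\|^2+\chi(\|x\|)\,G(O^\top x).\tag{15}$$
Step 1 applies with $V=\{0\}$, $G_1=G\circ O^\top$ and $G_2=0$, and its constants do not depend on $d$ or $O$. With suitable choices of the cutoffs, $F$ has the required curvature and satisfies (i). From now on, $s_1$ refers to this last cutoff. Fix $\eta'\in(0,\eta]$ with $\eta's_1<\rho$.

*Step 4: Random embedding.* Choose $O$ uniformly at random. Fix a sign and drop it from the notation. Consider an auxiliary run from $O\xi$ with queries $q_0,\dots,q_{N-1}$ and output $q_N$. In this run, $q_k$ is answered using the function $F_k$ obtained from (15) by replacing $G$ with $G\circ P_{V_{k+1}}$.

The function $F_k$ depends on $O$ only through $O|_{V_{k+1}}$. By induction, $q_k$ depends only on the seed and on $O|_{V_k}$. Conditionally on these, $O$ maps each unit vector orthogonal to $V_k$ to a uniformly distributed unit vector in $(OV_k)^\perp$. Hence the conditional mean of $\operatorname{dist}(O^\top q_k,V_k)^2$ is at most $\|q_k\|^2\dim E/(d-\dim E)$. By Markov's inequality, the event
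$$\operatorname{dist}(O^\top q_k,V_k)\le\eta'\|q_k\|\qquad(k=0,\dots,N)\tag{16}$$
fails with probability at most $\eta/2$ if $d$ is large.

On this event, for each $k<N$, either $\|q_k\|>s_1$ or $O^\top q_k$ lies in the $\rho$-tube of $V_k$. In both cases $F_k=F$ near $q_k$. So the auxiliary run coincides with the true run on $F$.

Averaged over $O$, the failure probabilities for the two signs sum to at most $\eta$. Some fixed $O$ therefore satisfies (ii). ∎

### 6.3 Proof of Theorem 2

Let $\mathcal P$ be the affine space of real polynomials of degree at most $N$ with $p(0)=1$. We first show that for all nodes and weights as in Section 6.1, some $p\in\mathcal P$ satisfies
$$\sum_ia_i\,e(\lambda_i,p(\lambda_i))\le0,\qquad\sum_j\beta_j|p(\nu_j)|^2\le\Lambda^2 .\tag{17}$$
Since $n\ge N+1$, the first inequality confines polynomials of degree at most $N$ to a compact set.

*Span methods.* Run the method on $H_0$ from $U_\pm r_0$. By Lemma 2 and induction, all queries lie in $U_\pm\mathcal K$, and the mean outputs are $U_\pm p_\pm(A)r_0$ with $p_\pm\in\mathcal P$. Stability and (12) give
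$$\big(1-\tfrac12\delta^2\|C\|^2\big)\sum_j\beta_j|p_+(\nu_j)|^2\le\Lambda^2 .\tag{18}$$
The run from $U_+r_0$ receives the same answers as on the quadratic $(r,r')\mapsto Q(r)+Q(r')$. Accuracy on this quadratic and Jensen's inequality give the first part of (17) for $p_+$. A limit point as $\delta\to0$ satisfies (17).

*General methods.* Such a method could try to forget its initialisation by moving towards the origin. We penalise this with a third copy of $Q$. For large $\Omega$, define on $E=\mathbb R^{2n}\times\mathbb R^n$
$$H(x,s)=H_0(x)+Q(s-\Omega r_0),\qquad\xi_\pm=(U_\pm r_0,\ \Omega r_0).$$
The minimiser is $(0,\Omega r_0)$, and the flow from $\xi_+$ is $(U_+\exp(-tA)r_0,\ \Omega r_0)$. For $k\le N$ we have
$$V_k^\pm\subset\big\{\big(U_\pm p(A)r_0,\ \Omega\,q(A)r_0\big):\ \deg p,\deg q\le k,\ \ p(0)=q(0)\big\}.\tag{19}$$
Indeed, for $k<N$ the gradient at the point with polynomials $(p,q)$ has polynomials $(\lambda p,\lambda(q-1))$, and both vanish at $0$.

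Apply Lemma 3 and let $\eta\to0$, with $\delta$ and $\Omega$ fixed. The functions $F$ are uniformly strongly convex. By (i), their minimisers and minimal values differ from those of $\hat H$ by amounts that tend to zero. For small $\eta$, the flows of $\hat H$ from $O\xi_\pm$ solve the flow equation of $F$ with defect at most $\eta$. By monotonicity of $\nabla F$, the flows of the two functions differ by at most $\eta T$ at time $T$.

Each of (A), (B), (C) therefore bounds $\mathbb E\|y_\pm\|^2$ uniformly in $\eta$. By (ii) and the Cauchy–Schwarz inequality,
$$\operatorname{dist}(O^\top\mathbb Ey_\pm,V_N^\pm)\le(\eta+\sqrt\eta)\big(\mathbb E\|y_\pm\|^2\big)^{1/2}\longrightarrow0 .$$
Along a subsequence, $O^\top\mathbb Ey_\pm$ converge to points of the form (19), with polynomials $(p_\pm,q_\pm)$ of degree at most $N$.

Projections do not increase distances, and $\|\xi_+-\xi_-\|^2=2\delta^2$. Hence stability and (12) again give (18).

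By Jensen's inequality, the accuracy requirement also holds for the point $\mathbb Ey_+$. Projecting onto $OE$ increases neither $\hat H$ nor the distance to points of $OE$. In the limit we obtain
$$\sum_ia_i\,e(\lambda_i,p_+(\lambda_i))+\Omega^2\sum_ia_i\sigma_i\,(q_+(\lambda_i)-1)^2\le0,$$
where $\sigma_i=\lambda_i/2$ for (A) and $\sigma_i=1$ for (B) and (C).

Thus $p_+$ satisfies the first part of (17). The first sum is bounded below independently of $\Omega$ and $\delta$. So $\Omega\to\infty$ forces $q_+\to1$, and hence $p_+(0)=q_+(0)\to1$. A limit point of $p_+$ as $\Omega\to\infty$ and $\delta\to0$ lies in $\mathcal P$ and satisfies (17).

*From averages to uniform bounds.* Fix the nodes. Let $h_1,h_2,\dots$ be the finitely many convex functions $p\mapsto e(\lambda_i,p(\lambda_i))$ and $p\mapsto|p(\nu_j)|^2-\Lambda^2$ on $\mathcal P$. By (17), every combination of them with positive coefficients has infimum at most $0$. Since each $h_l$ is bounded below, this extends to nonnegative coefficients.

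Let $\gamma>0$. By the convex theorem of the alternative [21, Theorem 21.1], either all inequalities $h_l<\gamma$ have a common solution, or some convex combination of the $h_l$ is at least $\gamma$ everywhere. We have just excluded the second case.

Finally, let $\gamma\to0$ while the nodes increase to dense subsets of $[\mu,L]$ and $D$. The solutions remain bounded because of the first $N+1$ real nodes. Any limit point is the required polynomial. ∎

## 7 Conclusions and Future Work

We have determined, up to constant factors, how much stability a first-order method must give up to be fast on smooth convex problems. In the worst case, a gain by a large factor over gradient descent requires a Lipschitz constant that is exponential in this factor. Restarts, line searches and randomisation do not change this. A safeguard such as that of AFSI can make the energy decrease along each run, but no safeguard can keep all neighbouring runs of a fast method together.

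The scope of these results should be kept in mind. The lower bounds concern a fixed evaluation budget and guarantees that hold in every dimension. The perturbations that we construct are very small, which is consistent with the stability results at a prescribed scale in [3, 26]. Moreover, our worst case functions are general convex energies rather than discretised diffusion filters.

It remains open how the tradeoff depends on the dimension and on the size of the perturbation, and whether the local structure of image processing energies permits a better one.
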